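# Matching Local Subspaces in One Shot: Tight Uplink Bounds for Federated Subspace Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—In one-shot federated subspace clustering, each of $Z$ devices finds $d$-dimensional subspaces of $\mathbb R^n$, and a server decides from one message per device which of them coincide. The scheme Fed-SC uploads a vector of $\mathbb R^n$ for each subspace. We ask how many bits are needed when all devices have found the same $L$ subspaces and only their order is unknown. For fixed $L$ and exact subspaces, sorting solves this with $O(1)$ bits. We prove that under an arbitrarily small worst-case estimation error, the cost jumps to $\Theta(\sqrt{nd/Z}+\log n)$ bits per device. The lower bound allows private randomness, and the matching scheme is deterministic. More generally, for every compact family of subspace arrangements and every amount of shared randomness, we determine the feasible message lengths up to a factor depending only on $L$. The family enters through a single topological invariant.**

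***Index Terms*—Federated clustering, subspace clustering, simultaneous messages, Borsuk–Ulam theorem, Morse theory**

## I. Introduction

One-shot federated clustering has two stages. Devices cluster their own data, and a server then works out which local clusters belong together. In Fed-SC, due to Xie et al. [1], a local cluster spans a $d$-dimensional subspace of $\mathbb R^n$. The device uploads one random unit vector from that subspace, and the server clusters these vectors and returns labels. This replaces the $nd$ numbers of a basis by $n$ numbers.

It is natural to ask how much further the upload can shrink. Consider the IID partition of [1], in which every device sees all $L$ subspaces. Each device then knows the whole arrangement, and the server only has to match $Z$ differently ordered copies of one list.

This appears to be almost free, since each device can sort its subspaces by a fixed rule and report the result. But subspaces are estimated, and two nearly identical lists may be sorted differently. We show that no other rule avoids the problem. Any positive error forces polynomially many bits, although far fewer than one vector contains.

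The contributions are as follows.

- **A characterization.** We attach to each family of arrangements its *naming dimension* $K$. Suppose the parties share a random seed with $R$ values. Up to factors depending on $L$, message lengths $b_1,\dots,b_Z$ suffice at small positive noise if and only if
$$\Big(\min_z b_z\Big)\Big(\sum_z b_z\Big)\gtrsim \frac KR\qquad\text{and}\qquad \min_z b_z\gtrsim\log\Big(2+\frac KR\Big).$$
- **An optimal scheme.** It uses no private randomness. Private coins, on which Fed-SC relies, therefore save at most a constant factor in this problem.
- **The cost for subspaces.** For fixed $L$ and $n\ge 2Ld$, we show that $K=\Theta(nd)$ even if all affinities are at most a small constant times $\sqrt d$. The lower bound extends to heterogeneous networks.

Section II discusses earlier work, and Section III states the problem. Section IV gives the scheme, Section V the theorems and proofs, and Section VI their consequences. Section VII concludes.

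## II. Related Work

### A. Federated Clustering

The method k-FED [2] uploads local centroids, and Fed-SC [1] uploads samples from local subspaces. Both papers prove sufficient conditions for recovery, and neither proves a communication lower bound. A related ambiguity occurs in distributed PCA, where the signs of local eigenvectors are reconciled after the vectors have been uploaded in full [3].

### B. Simultaneous Messages

For two players testing equality of $N$-bit strings, private coins reduce the cost from $\Theta(N)$ to $\Theta(\sqrt N)$ [4]–[6]. With $Z$ players, testing whether all inputs agree costs roughly $\sqrt{N/Z}$ bits each [7]. These lower bounds use inputs that differ. Our inputs are promised to agree up to order and an arbitrarily small error, and the exact problem is trivial.

Our scheme borrows the crossing of a row with a column from Ambainis [4]. Its use of a short seed follows the idea of Newman [8].

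### C. Topological Bounds

Continuous canonical orderings of point sets are known not to exist in general [9]. The $\mathbb Z_2$-index has been used to bound sign-rank [10].

The closest result is the topological Figiel–Lindenstrauss–Milman theorem of Frick, Hosseini, Myzelev, Narnapatti and Vasileuski [11], which bounds an equivariant index by a product of two logarithms. Zhang [12] proves a bound of the same form for list replicability. Hanner polytopes show that these bounds are sharp [11]–[13], and the small triangulations of $\mathbb{RP}^n$ in [14] are a related construction.

For two devices, two clusters and deterministic messages, our product tradeoff is essentially these results in another language, and we claim no novelty for that case. The strategy of bounding Morse indices is also due to [11], and entropy and Gibbs constructions appear in [12]. We rely on the account of [11] given in [12]. That account mentions a second proof, which may overlap with our Lemma 3.

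We go beyond this work in two main ways. First, our lower bound holds for randomized schemes that may err, and for any number of clusters. Derandomizing by [6] and then applying the deterministic bound would give only $\Omega(K^{1/4})$ bits for two devices, whereas we obtain $\Omega(K^{1/2})$. Second, we prove matching bounds for any number of devices, unequal message lengths and limited shared randomness.

## III. Preliminaries and Problem Formulation

TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $n,\ d$ | Ambient dimension and subspace dimension |
| $L,\ Z$ | Numbers of subspaces and devices, both at least 2 |
| $G$ | Group of permutations of $[L]$ |
| $b_z,\ b_{\min},\ B$ | Bits sent by device $z$, their minimum, and their sum |
| $R$ | Number of values of the shared seed |
| $\operatorname{gap}(v)$ | $\min_{\ell\ne\ell'}\lVert v_\ell-v_{\ell'}\rVert_\infty$ for a tuple $v=(v_1,\dots,v_L)$ |

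### A. Arrangements and Names

Let $\Pi_S$ be the orthogonal projector onto a $d$-dimensional subspace $S$. The affinity used in [1] satisfies $\operatorname{aff}(S,S')^2=\operatorname{tr}(\Pi_S\Pi_{S'})$. We use the metric
$$\operatorname{dist}(S,S')=\frac{\|\Pi_S-\Pi_{S'}\|_F}{\sqrt{2d}}=\sqrt{1-\operatorname{aff}(S,S')^2/d}.$$

An *arrangement* is a list $x=(S_1,\dots,S_L)$ of distinct subspaces. The distance between two lists is the largest distance between corresponding entries. For $g\in G$, the list $gx$ has $S_\ell$ in position $g(\ell)$. A *family* $\mathcal X$ is a nonempty compact $G$-invariant set of arrangements.

Let $\mathrm{Conf}_L(\mathbb R^K)$ be the space of $L$-tuples of distinct points of $\mathbb R^K$. A *naming* of a $G$-space $Y$ in $\mathbb R^K$ is a continuous map $\phi:Y\to\mathrm{Conf}_L(\mathbb R^K)$ with $\phi(gy)=g\phi(y)$. A naming of a family thus gives the subspaces of each arrangement distinct names that do not depend on the order of the list. A name may depend on the whole arrangement.

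### B. One-Shot Matching

We assume that local clustering has succeeded. An *instance with noise* $\varepsilon$ consists of $x\in\mathcal X$, permutations $g_1,\dots,g_Z$, and lists $y_z$ with $\operatorname{dist}(y_z,g_zx)\le\varepsilon$.

Device $z$ sees $y_z$ and sends $b_z$ bits. The server must output $g_zg_{z'}^{-1}$ for all $z,z'$. Equivalently, it must label the local clusters consistently, as in the central phase of Fed-SC.

Each device knows its index, and every party may use private coins. All parties also see a random seed that takes at most $R$ values and is independent of the instance. Thus $R=1$ means no shared randomness. A scheme is *correct* if it succeeds with probability at least $2/3$ on every instance.

**Research problem.** For which $(b_1,\dots,b_Z)$ does a correct scheme exist?

For $\varepsilon=0$, each device can send the lexicographic ranking of its projectors, using $\lceil\log_2L!\rceil$ bits. From now on $\varepsilon>0$.

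## IV. A One-Shot Matching Scheme

The scheme takes a naming with values in $[-1,1]^K$ and positive integer budgets $\beta_1,\dots,\beta_Z$ such that
$$\beta_{\min}\sum_z\beta_z\ge K/R,\qquad \beta_{\min}\ge\log_2(K/R).\tag{1}$$
Its linear maps and its thresholds $\theta_1,\theta_2$ are fixed once for all instances, as specified in Lemma 6. A linear map acts on a tuple entry by entry.

### A. Shortening the Names

Each device computes the names of its subspaces. Put $k=\min\{\lfloor R/(6L)\rfloor,K\}$.

If $k=0$, the seed is ignored and $K'=K$. Otherwise put $K'=\lceil K/k\rceil$. The seed then selects uniformly one of $6Lk$ linear maps $\mathbb R^K\to\mathbb R^{K'}$, and every device applies it to its names. In both cases,
$$K'\le 12LK/R+1.\tag{2}$$

### B. Rows, Columns and Territories

Put $w=\min\{\beta_{\min},K'\}$ and $r=2L\lceil K'/w\rceil$, and choose a prime $T\in[4Lw,8Lw]$. There are *row maps* $A_j:\mathbb R^{K'}\to\mathbb R^w$ for $j\in[r]$ and *column maps* $C_t:\mathbb R^w\to\mathbb R$ for $t\in\mathbb Z_T$. In cell $(j,t)$, a device with names $u$ ranks its clusters by the $L$ numbers $C_tA_ju$, breaking ties arbitrarily.

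By (1) and (2), $r\le26L^2\sum_z\beta_z$. We can therefore split $[r]$ into intervals, called *territories*, so that device $z$ owns at most $26L^2\beta_z$ rows. Some territories may be empty.

### C. Local Encoding and Central Matching

**Algorithm 1: Device $z$, with shortened names $u$**

1. Call row $j$ *strong* if $\operatorname{gap}(A_ju)\ge3\theta_1/4$, and *usable* if $\operatorname{gap}(A_ju)\ge\theta_1/2$.
2. Scan the rows cyclically, starting just after the device's territory, or at row 1 if the territory is empty. Let $j_z$ be the first strong row. Send $j_z$ and the rankings in all $T$ cells of that row.
3. Report which rows of the territory are usable. For each such row $j$, choose a column $t(j)$ with $\operatorname{gap}(C_{t(j)}A_ju)\ge\theta_2$. Send these columns, chosen and encoded as in Lemma 5, and the ranking in each cell $(j,t(j))$.

**Algorithm 2: Server**

1. For each $z$, let $o(z)$ be the owner of row $j_z$. Both devices have ranked their clusters in cell $(j_z,t(j_z))$. Match clusters of equal rank.
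2. Compose these matchings along a spanning tree of the graph with edges $\{z,o(z)\}$, and return the labels.

If a step cannot be carried out, its output is arbitrary.

**Remark 1.** Devices may disagree about which rows are strong, so they need not choose the same row. The cyclic scan keeps the graph connected anyway, because no scan passes a row that is strong for everyone.

## V. Theoretical Guarantees

### A. Definitions

**Definition 1 (Naming dimension).** $K(\mathcal X)$ is the least $K$ for which $\mathcal X$ has a naming in $\mathbb R^K$.

It is finite, since projectors can serve as names. For $L=2$, the number $K(\mathcal X)-1$ is the $\mathbb Z_2$-index of $\mathcal X$.

**Definition 2 (Bounded affinity).** For an integer $0\le s\le d-1$, the family $\mathcal X_s$ consists of all arrangements with $\operatorname{aff}(S_\ell,S_{\ell'})^2\le s$ whenever $\ell\ne\ell'$.

### B. Main Theorems

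**Theorem 1 (Necessity).** *Let $\mathcal X$ be a family and let $\varepsilon>0$. Every correct scheme has $b_{\min}\ge1$ and satisfies*
$$36\,b_{\min}B\ge K(\mathcal X)/R,\qquad L!\,2^{b_{\min}}\ge K(\mathcal X)/R.$$

Neither inequality weakens as $\varepsilon$ tends to zero. The next theorem shows that there is no other obstruction.

**Theorem 2 (Sufficiency).** *For every family $\mathcal X$ there is an $\varepsilon_0>0$ with the following property. For all $Z$ and $R$, and all budgets satisfying (1) with $K=K(\mathcal X)$, there is a correct scheme at noise $\varepsilon_0$ with $b_z=O(L^3\log L)\,\beta_z$ for every $z$. It uses no private coins. For $R=1$ it never errs.*

It remains to estimate the naming dimension for subspaces.

**Theorem 3 (Subspaces).** *If $n\ge Ld$, then*
$$(s+1)(n-Ld+s+1)\le K(\mathcal X_s)\le C_0\,nd .$$
*If (1) holds with $K=C_0nd$, the conclusion of Theorem 2 holds for $\mathcal X_s$ with $\varepsilon_0=n^{-C_1}$. Here $C_0$ and $C_1$ are absolute constants.*

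**Corollary 1.** *Fix $L$ and $c\in(0,1]$. Let $n\ge2Ld$, $s+1\ge cd$ and $0<\varepsilon\le n^{-C_1}$. The least possible value of $\max_zb_z$ for $\mathcal X_s$ is*
$$\Theta\left(\sqrt{\frac{nd}{RZ}}+\log\Big(2+\frac{nd}{R}\Big)\right).$$

The lower bound also applies under statistical heterogeneity. Fix a public pattern specifying which subspaces each device holds. Each device receives noisy copies of its subspaces in an unknown order, and the server must again label them consistently. As in [1], let $Z_\ell$ count the devices holding $S_\ell$, and call two subspaces *active* for each other if some device holds both.

**Corollary 2.** *Let $n\ge Ld$ and $\varepsilon>0$. Suppose that $S_1$ and $S_2$ are active for each other and that $Z_1+Z_2\ge3$. Every correct scheme for $\mathcal X_s$ with this pattern satisfies*
$$\max_zb_z\ge\frac16\sqrt{\frac{(s+1)(n-Ld+s+1)}{R\,(Z_1+Z_2)}}.$$

### C. Proof of Main Theorems

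The argument has three parts.

1. Lemmas 1–3 turn a scheme with short messages into a naming of low dimension.
2. Lemmas 4–6 turn a naming into a scheme.
3. Lemma 7 finds a large antipodal sphere of subspace pairs.

We use two standard facts from Morse theory [15, §§3 and 6]. A bounded smooth function can be approximated uniformly by Morse functions, with $C^2$ approximation on any given compact set. A compact regular superlevel set of a Morse function has the homotopy type of a CW complex with one cell for each critical point in the set. The dimension of that cell is the number of positive Hessian eigenvalues at the point.

**Lemma 1.** *(a) Let $G$ act freely and smoothly on a manifold $Y$, possibly with boundary. If $Y/G$ has the homotopy type of a CW complex of dimension at most $m$, then $Y$ has a naming in $\mathbb R^{m+1}$.*

*(b) If $\mathcal X$ is covered by $R$ invariant open sets, each with a naming in $\mathbb R^m$, then $K(\mathcal X)\le Rm$.*

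*Proof.* (a) Namings correspond to sections of the bundle $(Y\times\mathrm{Conf}_L(\mathbb R^{m+1}))/G\to Y/G$. The fiber is the complement of finitely many linear subspaces of codimension $m+1$, so it is $(m-1)$-connected. Over a complex of dimension at most $m$, a section can therefore be built cell by cell. Homotopy lifting transfers it to $Y/G$.

(b) Make each naming bounded by applying a homeomorphism from $\mathbb R^m$ onto an open cube. Multiply it by a continuous invariant function that is positive on its open set and zero elsewhere, and extend by zero. Concatenate the $R$ resulting maps. At every point, at least one block separates all $L$ names. □

Now consider two devices that send $a$ and $b$ bits. Let $\Delta_a$ be the simplex of probability distributions on $G\times\{0,1\}^a$, with the action $(hP)(g,\alpha)=P(gh,\alpha)$. Define $\Delta_b$ likewise.

**Lemma 2.** *A correct two-device scheme at noise $\varepsilon>0$ yields, for each seed $\omega$, continuous equivariant maps $P_\omega:\mathcal X\to\Delta_a$ and $Q_\omega:\mathcal X\to\Delta_b$, and a form $f_\omega(P,Q)=P^TW_\omega Q$ with the entries of $W_\omega$ in $[0,1]$, such that:*

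1. *$f_\omega(hP,hQ)=f_\omega(P,Q)$ for all $h\in G$. If some $h\neq1$ fixes $P$ or $Q$, then $f_\omega(P,Q)\le1/2$.*
2. *$P_\omega(x)$ and $Q_\omega(x)$ have positive entries and uniform marginals on $G$.*
3. *The invariant open sets $U_\omega=\{x:f_\omega(P_\omega(x),Q_\omega(x))>0.65\}$ cover $\mathcal X$.*

*Proof.* Fix $\omega$ and omit it from the notation. Let $p(\alpha\mid y)$ and $q(\alpha'\mid y)$ be the two message distributions. Let $D_h(\alpha,\alpha')$ be the probability that the server outputs $h$ as its value of $g_1g_2^{-1}$. Set
$$W\big((g,\alpha),(g',\alpha')\big)=D_{gg'^{-1}}(\alpha,\alpha').$$

The form is invariant because $(gh)(g'h)^{-1}=gg'^{-1}$. Moreover,
$$\sum_hf(P,hQ)=\sum_{g,\alpha,g',\alpha'}P(g,\alpha)\,Q(g',\alpha')\sum_hD_{ghg'^{-1}}(\alpha,\alpha')=1.$$
If $h\ne1$ fixes $P$ or $Q$, then $f(P,hQ)=f(P,Q)$. Two terms of this sum are then equal to $f(P,Q)$, which proves property 1.

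For $u\in\mathcal X$, put
$$P^u(g,\alpha)=p(\alpha\mid gu)/L!,\qquad Q^u(g,\alpha')=q(\alpha'\mid gu)/L!.$$
These have uniform marginals on $G$, and $P^{hu}=hP^u$, $Q^{hu}=hQ^u$. If $u$ and $v$ are within $\varepsilon$ of $x$, then $(gu,g'v)$ is a legal input with answer $gg'^{-1}$. Hence the average of $f(P^u,Q^v)$ over the seed is at least $2/3$.

Choose a finite invariant set $\mathcal N\subset\mathcal X$ whose open $\varepsilon$-balls cover $\mathcal X$. For $u\in\mathcal N$, let $\chi_u(x)$ be proportional to $(\varepsilon-\operatorname{dist}(x,u))_+$, normalized to sum to one. Define
$$P(x)=0.99\sum_{u\in\mathcal N}\chi_u(x)P^u+0.01\cdot\text{uniform},$$
and define $Q(x)$ in the same way. These maps are continuous and equivariant, and they satisfy property 2. By bilinearity, the average of $f(P(x),Q(x))$ over the seed is at least $0.99^2\cdot\frac23>0.65$. This proves property 3. □

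Lemma 2 forces $a,b\ge1$. For example, if $a=0$, then $P_\omega(x)$ is uniform and is fixed by $G$, so every $U_\omega$ is empty.

**Lemma 3.** *Each $U_\omega$ has a naming in dimension $36ab+1$, and a naming in dimension $L!\,2^a$.*

*Proof.* Omit $\omega$. For the second claim, note that $x\mapsto P(x)$ sends $U$ into the set of interior points of $\Delta_a$ with trivial stabilizer. This is a free $G$-manifold of dimension $L!\,2^a-1$, so Lemma 1(a) applies.

For the first claim, let $\mathrm{KL}$ denote relative entropy with respect to the uniform distribution, in nats. Put $\lambda=1/(12a)$ and $\mu=1/(12b)$. On the product of the open simplices, define the invariant function
$$F(P,Q)=f(P,Q)-\lambda\,\mathrm{KL}(P)-\mu\,\mathrm{KL}(Q)+\tau\Big(\sum_i\ln P_i+\sum_j\ln Q_j\Big).$$
Choose $\tau>0$ so small that the last term is at least $-0.004$ on the compact image of $\mathcal X$.

*Superlevel sets.* Uniform marginals on $G$ give $\mathrm{KL}(P(x))\le a\ln2$ and $\mathrm{KL}(Q(x))\le b\ln2$. Thus, for $x\in U$,
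$$F(P(x),Q(x))>0.65-\tfrac{\ln2}{6}-0.004>0.53.\tag{3}$$
Since $F\le f$, the group acts freely on $\Omega=\{F>1/2\}$. The set $\{F\ge0.51\}$ is compact, because $F$ tends to $-\infty$ at the boundary.

*The Hessian.* Fix any interior point $(P,Q)$. Write a tangent vector as $(\dot P,\dot Q)$ with $\dot P_i=\sqrt{P_i}\,\xi_i$ and $\dot Q_j=\sqrt{Q_j}\,\zeta_j$. Put
$$E_{ij}=\sqrt{P_i}\,\big(W_{ij}-\tfrac12\big)\sqrt{Q_j}.$$
The entries of $\dot P$ sum to zero, and the last term of $F$ is concave. Therefore
$$\operatorname{Hess}F(\dot P,\dot Q)\le2\xi^TE\zeta-\lambda\|\xi\|^2-\mu\|\zeta\|^2.\tag{4}$$

We have $\|E\|_F^2\le1/4$. So at most $1/(4\lambda\mu)=36ab$ singular values of $E$ are at least $\sqrt{\lambda\mu}$. Require $\xi$ to be orthogonal to the corresponding left singular vectors. Then $|\xi^TE\zeta|\le\sigma\|\xi\|\|\zeta\|$ for some $\sigma<\sqrt{\lambda\mu}$, and the right side of (4) is negative unless $\xi=\zeta=0$.

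The Hessian is thus negative definite on a subspace of codimension at most $36ab$. By continuity of eigenvalues, this property survives a sufficiently small $C^2$ perturbation on the compact set $\{F\ge0.51\}$.

*The naming.* Take such a perturbation that is a Morse function on $\Omega/G$ and is uniformly within $0.001$ of $F$. Let $\tilde F$ be its lift to $\Omega$, and choose a regular value $\gamma\in(0.515,0.525)$. Then $Y=\{\tilde F\ge\gamma\}$ is compact and satisfies
$$\{F\ge0.53\}\subset Y\subset\{F\ge0.51\}.$$
By the Hessian bound, $Y/G$ has the homotopy type of a complex of dimension at most $36ab$. Lemma 1(a) gives a naming of $Y$ in dimension $36ab+1$. By (3), it pulls back to $U$. □

*Proof of Theorem 1.* By Lemmas 1(b), 2 and 3, a correct two-device scheme satisfies
$$K(\mathcal X)\le R(36ab+1),\qquad K(\mathcal X)\le R\,L!\,2^a.\tag{5}$$
Given a scheme for $Z$ devices, let the first party be a device with the shortest message. Let the second party simulate all other devices on one common input. Then $a=b_{\min}\ge1$ and $b=B-b_{\min}$, so $36ab+1\le36\,b_{\min}B$. □

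We turn to the scheme. The next lemma supplies all of its linear maps.

**Lemma 4.** *Let $K,w,N$ be positive integers, let $0<\delta\le1$, and put $\theta=(\delta/(6NL^2K))^2$. There are $N$ linear maps $\mathbb R^K\to\mathbb R^w$, each $1$-Lipschitz in $\ell_\infty$, with the following property. For every $L$-tuple in $[-1,1]^K$ with gap at least $\delta$, fewer than $2L\lceil K/w\rceil$ of its $N$ images have gap below $\theta$.*

*Proof.* Draw all matrix entries independently and uniformly from $[-1/K,1/K]$. The maps are then $1$-Lipschitz. If $\|v\|_\infty\ge\delta$, each coordinate of an image of $v$ lies in $(-3\theta,3\theta)$ with probability at most $p=3\theta K/\delta$. So a fixed admissible tuple has image gap below $3\theta$ under a given map with probability at most $L^2p^w$.

Partition $[-1,1]^{LK}$ into at most $(3/\theta)^{LK}$ boxes of side at most $\theta$. Choose an admissible representative from each box that contains one. Put $m=2L\lceil K/w\rceil$, and note that $NL^2p\le1$ and $wm\ge2LK$. The probability that some representative has $m$ images with gap below $3\theta$ is at most
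$$(3/\theta)^{LK}(NL^2p^w)^m\le(3/\theta)^{LK}(NL^2p)^{2LK}=(3/4)^{LK}<1.$$
Fix maps for which this does not happen. Replacing a tuple by its representative changes each image gap by at most $2\theta$, which proves the claim. □

Writing out every column $t(j)$ would cost an extra factor $\log T$. The next lemma avoids it.

**Lemma 5.** *Let $T$ be prime, and let $J_1,\dots,J_\rho\subset\mathbb Z_T$ each have at least $T/2$ elements. One can specify an element of every $J_j$, to a receiver who does not know the sets, with at most $5\rho+2\lceil\log_2T\rceil$ bits.*

*Proof.* Draw $e\in\mathbb Z_T$ and $e'\in\mathbb Z_T\setminus\{0\}$ uniformly, and put $t_i=e+ie'$ for $1\le i\le T$. This sequence lists $\mathbb Z_T$, and any two of its terms form a uniform pair of distinct elements.

Let $i_j$ be the first index with $t_{i_j}\in J_j$. The indicators of $t_i\in J_j$ have mean at least $1/2$ and nonpositive covariances. Chebyshev's inequality gives $\Pr[i_j>m]\le1/m$. Hence
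$$\mathbb E\lfloor\log_2i_j\rfloor\le\sum_{\nu\ge1}\frac1{2^\nu-1}\le2.$$
The Elias gamma code for $i_j$ has length $2\lfloor\log_2i_j\rfloor+1$, whose mean is at most 5. Some pair $(e,e')$ therefore gives total length at most $5\rho$. Send that pair and the codes. □

**Lemma 6.** *There is an absolute constant $C$ with the following property. Suppose the true names form a tuple $v$ in $[-1,1]^K$ with gap at least $\delta\in(0,1]$. Suppose device $z$ knows a tuple in the same cube within $\ell_\infty$-distance $\eta=(\delta/(LK))^C$ of $g_zv$. Under (1), the scheme of Section IV succeeds with probability at least $2/3$, and always when $R=1$. It uses $b_z=O(L^3\log L)\beta_z$ bits.*

*Proof.* *Choice of maps.* We apply Lemma 4 three times.

- If $k\ge1$, use it for the $6Lk$ seed maps, and call the threshold $\theta_0$. Fewer than $2L\lceil K/K'\rceil\le2Lk$ seeds give the true names a gap below $\theta_0$. If $k=0$, put $\theta_0=\delta$.
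- Use it with separation $\theta_0$ for the $r$ row maps, and call the threshold $\theta_1$.
- Use it with separation $\theta_1/2$ for the $T$ column maps, and call the threshold $\theta_2$.

All these maps send the cube into the cube and do not increase errors. Each application has at most $8LK$ maps and dimension at most $K$. A suitable absolute $C$ therefore ensures $\eta\le\theta_2/5\le\theta_1/16$.

With probability at least $2/3$, and always if $k=0$, the shortened true names have gap at least $\theta_0$. We show that the scheme then succeeds.

*Every step is possible.* Since $r=2L\lceil K'/w\rceil$, some row $j^*$ gives the true names a gap of at least $\theta_1$. A device's gap differs from the true gap by at most $2\eta$. So $j^*$ is strong for every device. In a usable row, fewer than $2Lw\le T/2$ columns have gap below $\theta_2$, so Lemma 5 applies.

*Every edge is matched correctly.* Row $j_z$ is strong for $z$. Its gap for the owner $o(z)$ is therefore at least $3\theta_1/4-4\eta\ge\theta_1/2$, so the owner finds it usable. In cell $(j_z,t(j_z))$, any two of the owner's scores differ by at least $\theta_2$. The corresponding difference on device $z$ is within $4\eta<\theta_2$ of the owner's, so it has the same sign. Both devices thus give each true subspace the same rank.

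*The graph is connected.* Let $z^*$ own $j^*$. For a device $z\ne z^*$ with a nonempty territory, define its height as the number of cyclic steps from its last row forward to $j^*$. Its scan stops at or before $j^*$. So either $o(z)=z^*$, or the territory of $o(z)$ ends strictly between the last row of $z$ and $j^*$. In the second case, $o(z)$ has smaller height. Following the pointers therefore leads to $z^*$. A device with an empty territory points to one with a nonempty territory.

*Message lengths.* A ranking takes $\Lambda=\lceil\log_2L!\rceil$ bits. Device $z$ sends at most
$$\lceil\log_2r\rceil+T\Lambda+2\lceil\log_2T\rceil+26L^2\beta_z(6+\Lambda)$$
bits. Here $T\le8L\beta_{\min}$. By (1) and (2), $\log_2r\le\log_2(2LK')=O(\log L+\beta_{\min})$. The total is $O(L^3\log L)\beta_z$. □

*Proof of Theorem 2.* Scale a naming $\phi$ of dimension $K(\mathcal X)$ into the cube. By compactness, its gaps are at least some $\delta\in(0,1]$. Device $z$ replaces $y_z$ by a nearest point of $\mathcal X$, which is within $2\varepsilon_0$ of $g_zx$, and evaluates $\phi$ there. By uniform continuity, the result is within $\eta$ of $g_z\phi(x)$ if $\varepsilon_0$ is small enough. Since $\eta$ does not depend on $Z$, $R$ or the budgets, neither does $\varepsilon_0$. Lemma 6 completes the proof. □

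**Lemma 7.** *Let $n\ge Ld$ and $D=(s+1)(n-Ld+s+1)$. There is a continuous map $M\mapsto S(M)$ from the sphere $\mathbb S^{D-1}$ to the $d$-dimensional subspaces of $\mathbb R^{n-(L-2)d}$ such that $\operatorname{aff}(S(M),S(-M))^2\le s$.*

*Proof.* Put $n'=n-(L-1)d\ge d$ and $\kappa=d-s$. We use a classical construction of matrix spaces with a lower bound on rank [17].

Consider $n'\times d$ matrices of the following form. On each diagonal of length $m\ge\kappa$, the entries are the values at $1,\dots,m$ of a polynomial of degree at most $m-\kappa$. All shorter diagonals are zero. These matrices form a linear space of dimension $(n'-\kappa+1)(d-\kappa+1)=D$.

A nonzero diagonal has at least $\kappa$ nonzero entries. Taking $\kappa$ of them on the lowest nonzero diagonal gives an invertible triangular submatrix. So every nonzero matrix in the space has rank at least $\kappa$.

On the unit sphere of this space, the $\kappa$-th singular value is at least some $\sigma>0$. Define
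$$\Psi(M)=M\,\psi(M^TM),\qquad \psi(t)=1/\max\{\sqrt t,\sigma\}.$$
The map $\Psi$ is continuous and odd. The singular values $\sigma_1,\dots,\sigma_d$ of $\Psi(M)$ lie in $[0,1]$, and at least $d-s$ of them equal 1.

Let $S(M)\subset\mathbb R^d\oplus\mathbb R^{n'}$ be the graph of $\Psi(M)$. If $u_i$ and $u_i'$ are right and left singular vectors of $\Psi(M)$, the vectors $(u_i,\pm\sigma_iu_i')/\sqrt{1+\sigma_i^2}$ form orthonormal bases of $S(\pm M)$. Hence
$$\operatorname{aff}(S(M),S(-M))^2=\sum_{i=1}^d\left(\frac{1-\sigma_i^2}{1+\sigma_i^2}\right)^2\le s.\qquad\square$$

*Proof of Theorem 3.* Choose mutually orthogonal subspaces $S_3,\dots,S_L$ in the remaining $(L-2)d$ coordinates. Then
$$x(M)=(S(M),S(-M),S_3,\dots,S_L)\in\mathcal X_s,$$
and negating $M$ swaps the first two entries. For any naming $\phi$ in $\mathbb R^K$, the map $M\mapsto\phi_1(x(M))-\phi_2(x(M))$ is continuous, odd and nowhere zero. By the Borsuk–Ulam theorem [16], every continuous odd map $\mathbb S^{D-1}\to\mathbb R^{D-1}$ has a zero. Thus $K\ge D$.

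For the upper bound we use the restricted isometry theorem for matrices [18, Theorem 2.3]. It gives an absolute integer $C_0$ and a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^K$, with $K=C_0nd$, such that
$$\tfrac12\|M\|_F^2\le\|\mathcal AM\|_2^2\le\tfrac32\|M\|_F^2\qquad\text{whenever }\operatorname{rank}M\le2d.$$
Name each subspace $S$ by $\varphi(S)=\mathcal A\Pi_S/(2\sqrt d)$. This vector lies in $[-1,1]^K$, and
$$\tfrac12\operatorname{dist}(S,S')\le\|\varphi(S)-\varphi(S')\|_2\le\operatorname{dist}(S,S').$$

Two subspaces of an arrangement in $\mathcal X_s$ are at distance at least $1/\sqrt d$. Their names therefore have gap at least $\delta=1/(2\sqrt{dK})$. A device that applies $\varphi$ to its own list makes an error of at most $\varepsilon$. Since $L,d\le n$, the tolerance $\eta$ of Lemma 6 is at least $n^{-C_1}$ for an absolute constant $C_1$. □

*Proof of Corollary 1.* Theorem 3 gives $K(\mathcal X_s)\ge cnd/2$. The lower bound then follows from Theorem 1, since $b_{\min}B\le Z(\max_zb_z)^2$. For the upper bound, take $K=C_0nd$ and
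$$\beta_z=\Big\lceil\sqrt{K/(RZ)}+\log_2(2+K/R)\Big\rceil.\qquad\square$$

*Proof of Corollary 2.* Fix $S_3,\dots,S_L$ as in the proof of Theorem 3. The pairs $(S(M),S(-M))$ form a family with two clusters whose naming dimension is at least $D$. We build a two-device scheme for it.

The first party simulates a device $z$ that holds both $S_1$ and $S_2$, placing its input in two fixed positions of that device's list. The second party simulates all other devices that hold $S_1$ or $S_2$. It uses its first entry as $S_1$ and its second entry as $S_2$, in fixed positions. The server simulates the remaining devices.

This is a legal instance, because the family is closed under swapping. The second party simulates between $1$ and $Z_1+Z_2-2$ devices. In particular it simulates at least one, so a correct labeling reveals the relative order of the two inputs. With $b=\max_zb_z\ge1$, inequality (5) gives
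$$D/R\le36b^2(Z_1+Z_2-2)+1\le36b^2(Z_1+Z_2).\qquad\square$$

## VI. Consequences and Comparison

The results are worst-case theorems, and we report no experiments. In this section $L$ is fixed, and $R=1$ unless stated otherwise.

**Comparison with Fed-SC.** Under the IID partition, Fed-SC uploads at least $Ln$ real numbers per device, and its guarantees require $Z>d$. In the setting of Theorem 3, $O(\sqrt n)$ bits already suffice whenever $Z>d$. Once $Z\ge nd/\log^2n$, $O(\log n)$ bits suffice. Given its fixed matrices, our scheme uses polynomially many arithmetic operations. Unlike Fed-SC, it requires every device to hold all $L$ subspaces.

**Affinity changes the exponent.** Take $L=2$ and $n=2d$. If the two subspaces are orthogonal, the projections of a fixed unit vector onto them are distinct names. So $K(\mathcal X_0)\le n$, and the cost is $O(\sqrt{n/Z}+\log n)$. The index of this space is studied in [19]. For $s=\lfloor d/2\rfloor$, Theorem 3 gives $K(\mathcal X_s)\ge n^2/16$, and the cost is $\Theta(n/\sqrt Z+\log n)$.

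**Shared randomness and unequal links.** In the square-root term, one shared random bit is worth as much as doubling the number of devices. About $\log_2(nd)$ shared bits reduce the upload to a constant. Without shared bits, in the setting of Corollary 1, a single device limited to $O(\log n)$ bits forces the others to send $\Omega(nd/\log n)$ bits in total.

**The role of the server.** The lower bounds concern schemes in which the server learns the matching, as in [1] and [2]. Suppose instead that each device computes its labels from its own data and one of $H$ possible replies. It could upload its answer to every reply in advance, so Theorem 1 still holds with $b_z+H\lceil\log_2L!\rceil$ in place of $b_z$.

A reply of $O(\log(2K))$ bits does remove the obstruction. One device selects a separating functional from the list in Lemma 4, the server forwards its index, and every device sorts by it. The devices then agree on labels, but the server does not learn the matching in that round.

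## VII. Conclusion

Matching identical lists of subspaces takes a constant number of bits. Matching almost identical lists takes $\Theta(\sqrt{nd/Z}+\log n)$ bits per device in the setting of Corollary 1 without shared randomness, however small the positive error. For any compact family, the naming dimension determines the feasible message lengths up to a factor depending only on $L$.

Two questions remain open. We have not determined the optimal dependence on $L$. We also do not know the naming dimension of mutually orthogonal subspaces when $n\gg d$, where Theorem 3 leaves a gap between orders $n$ and $nd$.

## References

[1] S. Xie, Y. Wu, K. Liao, L. Chen, C. Liu, H. Shen, M. Tang, and L. Sun, "Fed-SC: One-shot federated subspace clustering over high-dimensional data," in *ICDE*, 2023.

[2] D. K. Dennis, T. Li, and V. Smith, "Heterogeneity for the win: One-shot federated clustering," in *ICML*, 2021.

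[3] D. Garber, O. Shamir, and N. Srebro, "Communication-efficient algorithms for distributed stochastic principal component analysis," in *ICML*, 2017.

[4] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, 1996.

[5] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," in *STOC*, 1996.

[6] L. Babai and P. G. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *CCC*, 1997.

[7] O. Fischer, R. Oshman, and U. Zwick, "Public vs. private randomness in simultaneous multi-party communication complexity," in *SIROCCO*, 2016.

[8] I. Newman, "Private vs. common random bits in communication complexity," *Information Processing Letters*, vol. 39, 1991.

[9] N. Dym, H. Lawrence, and J. W. Siegel, "Equivariant frames and the impossibility of continuous canonicalization," in *ICML*, 2024.

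[10] F. Frick, K. Hosseini, and A. Vasileuski, "A $\mathbb Z_2$-topological framework for sign-rank lower bounds," arXiv:2604.01510, 2026.

[11] Frick, Hosseini, Myzelev, Narnapatti, and Vasileuski, preprint on a topological Figiel–Lindenstrauss–Milman theorem, 2026. Cited as described in [12, Section 1.4].

[12] G. Zhang, "Sharp logarithmic-product bounds for list replicability of sign matrices," arXiv:2611.10408, 2026.

[13] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Mathematica*, vol. 139, 1977.

[14] K. Adiprasito, S. Avvakumov, and R. Karasev, "A subexponential size triangulation of $\mathbb RP^n$," arXiv:2009.02703, 2020.

[15] J. Milnor, *Morse Theory*. Princeton University Press, 1963.

[16] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[17] R. M. Roth, "Maximum-rank array codes and their application to crisscross error correction," *IEEE Transactions on Information Theory*, vol. 37, 1991.

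[18] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[19] R. N. Karasev, "$Z_2$-index of the Grassmannian $G_{2n}^n$," arXiv:1006.2263, 2010.
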